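# An Edgeworth Expansion and the Coverage-Optimal Bandwidth for Two-Way Clustered Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives an Edgeworth expansion for the $t$-statistic of unsmoothed linear quantile regression on a $G\times H$ array, studentized by the two-way cluster-robust sandwich with a kernel Jacobian. We assume a fixed separately exchangeable law, $G$ and $H$ of the same order, bounded regressors, smooth positive conditional error densities, a nonrandom bandwidth in a polynomial range, and Cramér's condition on one cluster projection of the score. The expansion splits the coverage error into a clustering term of order $G^{-1}$ and an explicit bandwidth term. A bandwidth of the mean-squared-error order $(GH)^{-1/5}$ generically gives coverage error of order $G^{-4/5}$. A feasible critical value removes the clustering term, after which the optimal bandwidth is generically of order $(GH)^{-1/3}$, with a constant that we compute. With a fourth-order kernel, the corrected two-sided interval has coverage error $O(G^{-3/2+\varepsilon})$ for every $\varepsilon>0$. The same bandwidth term arises under independent sampling.

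## 1 Introduction

Standard errors for quantile regression (QR; Koenker and Bassett, 1978) involve a density, so the user must choose a bandwidth. For a sample quantile of independent observations, Hall and Sheather (1988) showed that the best bandwidth for coverage differs in order from the best bandwidth for estimating the density. Their rule is now widely used. It rests on an Edgeworth expansion of the studentized quantile, and we know of no such expansion for data clustered in two dimensions.

Hounyo and Lin (2026a) give the first-order theory for that setting. They combine Powell's (1991) kernel Jacobian with the two-way score variance of Cameron, Gelbach and Miller (2011), and select the bandwidth by the mean squared error of the Jacobian. They leave the inference-optimal bandwidth open, because it calls for a higher-order analysis of the estimator and the sandwich together.

This paper carries out that analysis. Write $R=\min\{G,H\}$ and $N=GH$. Under the assumptions listed in the abstract, the nominal $1-\alpha$ interval with uniform kernel, bandwidth $\ell$ and normal critical value $z$ has coverage
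$$
1-\alpha+2\phi(z)\Big\{\frac{p_2(z)}{R}-\frac{zb\,\ell^2}{6}-\frac{z\gamma}{4N\ell}\Big\}+o\Big(\ell^2+\frac1{N\ell}\Big),
$$
with explicit $p_2$, $b$ and $\gamma$. The number of clusters determines the convergence rate, but the number of cells determines the bandwidth trade-off. When $b\ne0$, the mean-squared-error order $\ell\asymp N^{-1/5}$ produces an error of order $R^{-4/5}$. We construct a feasible interval around the same unsmoothed estimator whose error is $O(R^{-3/2+\varepsilon})$.

The difficulty is that the terms that decide the bandwidth are of order $R^{-4/3}$. On the scale of the $t$-statistic, the usual bound on the nonsmooth Bahadur remainder is $R^{-1}$ even after conditioning on the cluster effects, so this remainder cannot be discarded. The kernel estimator is a discontinuous function of the fitted residuals, and the residuals that equal zero exactly contribute at the order of interest. Moreover, the expansion for the cluster effects must be accurate well beyond $o(R^{-1})$.

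Our proof uses two exact properties of QR. First, the fit does not change when residuals move without changing sign. Conditioning on the fit and the signs therefore makes the kernel summands independent. It also reverses the Bahadur representation: up to an error of nearly $N^{-1}$, the estimator is the conditional expectation of its own linear approximation. Second, adding $X^\top t$ to the outcome shifts the estimate and leaves the standard error unchanged. This transfers the smoothness of the error density to the distribution of the test statistic.

The results relate to several literatures. For independent data, Horowitz (1998) obtains refinements by smoothing the objective, and Goh and Knight (2009) study studentization with an inconsistent density estimate. The closest result is that of Portnoy (2012), who proves a nearly root-$N$ Gaussian approximation for regression quantiles and deduces essentially the Hall–Sheather error rate for conditional inference. Kato (2012) gives the limit law of Powell's estimator.

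Under multiway clustering, Menzel (2021) and Chiang, Matsushita and Otsu (2025) study higher-order accuracy for means. Davezies, D'Haultfœuille and Guyonvarch (2021) and Chiang and Rafi (2026) give first-order theory for nonsmooth estimators. Hounyo and Lin (2026b) and Hounyo, Lin, Song and Wang (2026) address uniform first-order validity, which is a separate question from ours.

Several ideas in the proof have precedents. Both invariance properties are due to Koenker and Bassett (1978), and the use of location equivariance goes back to Pitman (1939). Zhang and Xia (2022) showed that edge-level noise smooths the distribution of network moments. Li, Liu and Zhu (2007) identify the number of zero residuals with a divergence. Our high-frequency bound uses a blocking device familiar from Bickel, Götze and van Zwet (1986).

Section 2 states the model and the expansion. Section 3 treats bandwidth choice and the corrected interval, and Section 4 concludes. Proofs are in the Appendix.

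## 2 Higher-Order Theory under Two-Way Clustering

### 2.1 Model Setting

We observe $(y_{gh},X_{gh})\in\mathbb R\times\mathbb R^d$ for $g\le G$ and $h\le H$. Fix $\tau\in(0,1)$ and suppose that
$$
y_{gh}=X_{gh}^\top\beta_0+e_{gh},\qquad P(e_{gh}\le0\mid X_{gh})=\tau .
$$
The target is $\theta_0=c^\top\beta_0$ for a fixed $c\neq0$. We index cells by $i=(g,h)$ and write $i\sim j$ if two cells share a row or a column, including the case $i=j$. Let
$$
\psi_i(\beta)=X_i\big(\tau-\mathbf 1\{y_i\le X_i^\top\beta\}\big),\qquad \Psi_i=\psi_i(\beta_0).
$$
With $f_0=f_{e|X}(0\mid X)$, define
$$
D=E[f_0XX^\top],\qquad \Omega=\operatorname{Var}\Big(N^{-1}\sum_i\Psi_i\Big),\qquad \Sigma=D^{-1}\Omega D^{-1},
$$
$$
s^2=c^\top\Sigma c,\qquad v=D^{-1}c,\qquad w=\Sigma c/s^2 .
$$

The estimator $\hat\beta$ minimizes the check loss over $\mathbb R^d$. If there are several minimizers, we take the lexicographically smallest. Put $\hat\theta=c^\top\hat\beta$, $\hat e_i=y_i-X_i^\top\hat\beta$, and
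$$
\hat D=\frac1{N\ell}\sum_iK\Big(\frac{\hat e_i}{\ell}\Big)X_iX_i^\top,\qquad
\hat\Omega=\frac1{N^2}\sum_{i\sim j}\psi_i(\hat\beta)\psi_j(\hat\beta)^\top .
$$
The standard error and the $t$-statistic are
$$
\hat s=(c^\top\hat D^{-1}\hat\Omega\hat D^{-1}c)^{1/2},\qquad T_\ell=(\hat\theta-\theta_0)/\hat s .
$$
Quantities that are undefined are set to zero.

**Assumption 1 (Sampling).** $(y_{gh},X_{gh})=\Gamma(U_g,V_h,W_{gh})$ for a fixed measurable $\Gamma$, where all the $U_g,V_h,W_{gh}$ are independent and uniform on $[0,1]$. Also $R\to\infty$ and $\max\{G,H\}=O(R)$.

**Assumption 2 (Boundedness and smoothness).** $X$ is bounded and $E[XX^\top]$ is nonsingular. The conditional density $f$ of $e$ given $(X,U,V)$ is positive and infinitely differentiable in $e$. Uniformly in the conditioning variables, $f(0)$ is bounded away from zero and $\int|f^{(j)}/f|^pf$ is bounded for each $j,p\ge1$.

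**Assumption 3 (Cramér's condition).** The row projection $a(U)=E[v^\top\Psi\mid U]$ satisfies $\limsup_{|\omega|\to\infty}|Ee^{\mathrm i\omega a(U)}|<1$.

**Assumption 4 (Kernel and bandwidth).** $K$ is bounded, even and compactly supported, with $\int K=1$. The bandwidth is nonrandom, and $R^{-1+\eta}\le\ell\le R^{-\eta}$ for some fixed $\eta\in(0,1/4]$.

The density conditions hold, for example, if $e$ is conditionally normal, logistic or Student, with bounded location and with scale bounded above and away from zero. No smoothness in the latent variables is required.

Assumption 3 holds if the law of $a(U)$ has an absolutely continuous component. It implies $s^2\asymp R^{-1}$. Rows and columns may be interchanged, and the other projection may vanish.

For the uniform kernel $K=\frac12\mathbf 1_{[-1,1]}$, $T_\ell$ is the statistic of Hounyo and Lin (2026a) before eigenvalue correction. If $\lambda_{\min}(R\Omega)$ is bounded away from zero, that correction is active with probability smaller than any power of $R^{-1}$, so it does not affect the expansion.

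### 2.2 Edgeworth Expansion

We first define the bandwidth term. Let $\mu_2=\int x^2K(x)\,dx$, $\nu=\int K^2$, and
$$
\begin{aligned}
b&=E\big[f^{(2)}_{e|X}(0\mid X)\,(w^\top X)(v^\top X)\big],&
\gamma_1&=E\big[f_0\,(w^\top X)(v^\top X)\,X^\top D^{-1}X\big],\\
\gamma_2&=E\big[f_0\,(v^\top X)^2\,X^\top\Sigma X\big]/s^2,&
\gamma_3&=E\big[f_0\,(w^\top X)^2(v^\top X)^2\big].
\end{aligned}
$$
Set
$$
\Delta=-\frac{\mu_2b\,\ell^2}{2}+\frac{\{\nu-K(0)\}\gamma_1+\nu(\gamma_2-\gamma_3)/2}{N\ell},
\qquad
q_\ell(z)=z\Delta-\frac{\nu\gamma_3z^3}{2N\ell}. \tag{2.1}
$$

The clustering terms come from the conditional mean score $m_{gh}(\beta)=E[\psi_{gh}(\beta)\mid U_g,V_h]$, which is smooth in $\beta$. Let
$$
\bar m(\beta)=\frac1N\sum_im_i(\beta),\qquad
\Omega^*(\beta)=\frac1{N^2}\sum_{i\sim j,\ i\ne j}m_i(\beta)m_j(\beta)^\top+\frac{E[\Psi\Psi^\top]}N .
$$
Then $E\Omega^*(\beta_0)=\Omega$. Let $\bar M$ collect the Taylor coefficients at $\beta_0$ of $\bar m$ up to order three and of $R\Omega^*$ up to order two.

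A vector $M$ near $E\bar M$ defines corresponding polynomials $m_M$ and $\Omega_M$ in $\delta=\beta-\beta_0$. Let $\delta_M$ be the root of $m_M$ near zero, and put
$$
v_M=-\nabla m_M(\delta_M)^{-\top}c,\qquad
A(M)=\frac{c^\top\delta_M}{\{v_M^\top\Omega_M(\delta_M)v_M\}^{1/2}} .
$$
Write $A_r$ for the $r$th derivative tensor of $A$ at $E\bar M$, and $\kappa_r$ for $R^{r-1}$ times the $r$th cumulant tensor of $\bar M$. With $x=\kappa_2A_1$ and brackets denoting contraction, define
$$
\begin{aligned}
k_1&=\tfrac12\operatorname{tr}(A_2\kappa_2),\\
k_2&=\operatorname{tr}(A_2\kappa_3[A_1])+\tfrac12\operatorname{tr}\{(A_2\kappa_2)^2\}+\operatorname{tr}(A_3[x]\kappa_2),\\
k_3&=\kappa_3[A_1,A_1,A_1]+3x^\top A_2x,\\
k_4&=\kappa_4[A_1,A_1,A_1,A_1]+12\kappa_3[A_1,A_1,A_2x]+12x^\top A_2\kappa_2A_2x+4A_3[x,x,x].
\end{aligned} \tag{2.2}
$$
These are the usual delta-method cumulants. The associated polynomials are
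$$
\begin{aligned}
p_1(z)&=-k_1-\tfrac16k_3(z^2-1),\\
p_2(z)&=-\tfrac12(k_2+k_1^2)z-\tfrac1{24}(k_4+4k_1k_3)(z^3-3z)-\tfrac1{72}k_3^2(z^5-10z^3+15z).
\end{aligned}
$$
The coefficients $b$, $\gamma_j$ and $k_j$ may depend on $(G,H)$. They are bounded and involve neither $K$ nor $\ell$.

**Theorem 2.1.** *Under Assumptions 1–4, for every $\varepsilon>0$,*
$$
\sup_z\Big|P(T_\ell\le z)-\Phi(z)-\phi(z)\Big\{\frac{p_1(z)}{\sqrt R}+\frac{p_2(z)}R+q_\ell(z)\Big\}\Big|=O(R^\varepsilon\rho),
$$
*where*
$$
\rho=R^{-3/2}+\ell^4+|\mu_2|\,\ell^2R^{-1/2}+R^{-\eta/2}(N\ell)^{-1}.
$$

The term $K(0)\gamma_1$ in (2.1) is the effect of the $d$ observations that the fit interpolates. The term $\nu\gamma_1$ comes from inverting a noisy matrix. For the uniform kernel, $\nu=K(0)$ and the two cancel.

The difference $\gamma_2-\gamma_3$ is nonnegative by the Cauchy–Schwarz inequality, and it vanishes when $d=1$. For a sample quantile with the uniform kernel, the $(N\ell)^{-1}$ part of $q_\ell$ is $-z^3/(4N\ell f_0)$. This agrees with the corresponding term of Hall and Sheather (1988).

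## 3 Bandwidth Choice and Refined Inference

Throughout this section, $z=\Phi^{-1}(1-\alpha/2)$ and $\gamma=(1+z^2)\gamma_3-\gamma_2$.

### 3.1 Coverage Error of the Wald Interval

**Theorem 3.1.** *Under Assumptions 1–4 with the uniform kernel,*
$$
P(|T_\ell|\le z)-(1-\alpha)=2\phi(z)\Big\{\frac{p_2(z)}R-\frac{zb\,\ell^2}6-\frac{z\gamma}{4N\ell}\Big\}+o\Big(\ell^2+\frac1{N\ell}\Big). \tag{3.1}
$$
*In particular:*

1. *If $\ell\sqrt R\to\infty$ and $\liminf|b|>0$, the error has exact order $\ell^2$. For $\ell\asymp N^{-1/5}$, this order is $R^{-4/5}$.*
2. *If $\ell\sqrt R\to0$, the error is $2\phi(z)p_2(z)/R+o(R^{-1})$.*

The bandwidth condition of Hounyo and Lin (2026a) requires $\ell\sqrt R/\log R\to\infty$. Within our range, and when $b$ stays away from zero, it therefore excludes every bandwidth that attains error $O(R^{-1})$.

Suppose that $b$ and $\gamma$ are nonzero. The absolute value of the bandwidth-dependent part of (3.1) is then minimized by
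$$
\ell_{\mathrm{CE}}=
\begin{cases}
\Big(\dfrac{3|\gamma|}{4|b|}\Big)^{1/3}N^{-1/3},& b\gamma>0,\\[2mm]
\Big(\dfrac{3|\gamma|}{2|b|}\Big)^{1/3}N^{-1/3},& b\gamma<0 .
\end{cases} \tag{3.2}
$$
If $e$ is independent of $X$, then $b=f_e''(0)/f_e(0)$. For the median of normal data with no covariates, (3.2) is the Hall–Sheather rule for $N$ observations, expressed in units of the outcome.

### 3.2 A Corrected Critical Value

Regard rows and columns as vertices and cells as edges. Take a tree with at most eight edges, and label each edge $i$ with one entry of $\nabla^jm_i(\beta_0)$, where $0\le j\le3$. We call the expected product of the labels a *tree moment*.

Expand $\kappa_r$ by multilinearity, and keep only the terms whose cells form a tree with no cell repeated. Also drop the term $E[\Psi\Psi^\top]R/N$ from $E\bar M$. Appendix B shows that this expresses $p_2(z)$, up to $O(R^{-1})$, as a known smooth function of tree moments. In particular, the interaction variance need not be separated from the idiosyncratic variance.

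Let $\Lambda_4$ be the integral of an infinitely differentiable, compactly supported fourth-order kernel. For a nonrandom $\ell_0\asymp R^{-1/7}$, put
$$
\hat m_i(\beta)=X_i\Big\{\tau-\Lambda_4\Big(\frac{X_i^\top\beta-y_i}{\ell_0}\Big)\Big\}.
$$
To estimate a tree moment, replace $\nabla^jm_i(\beta_0)$ by $\nabla^j\hat m_i(\hat\beta)$ and average over all placements of the tree on distinct rows and columns. Let $\hat p_2(z)$ be the resulting estimate, truncated to $[-\log R,\log R]$. The corrected interval is
$$
\hat\theta\pm\hat z\,\hat s,\qquad \hat z=z-\hat p_2(z)/R .
$$

**Theorem 3.2.** *Under Assumptions 1–4, for every $\varepsilon>0$,*
$$
\mathrm{CE}(\ell):=P(|T_\ell|\le\hat z)-(1-\alpha)=2\phi(z)q_\ell(z)+O(R^\varepsilon\rho). \tag{3.3}
$$

1. ***Optimal bandwidth.*** *Let $K$ be uniform, and let $|b|$ and $|\gamma|$ be bounded away from zero.*
   - *If $b\gamma>0$, then $|\mathrm{CE}(\ell_{\mathrm{CE}})|\asymp N^{-2/3}$, and $\liminf|\mathrm{CE}(\ell)|/|\mathrm{CE}(\ell_{\mathrm{CE}})|\ge1$ for every $\ell$ satisfying Assumption 4.*
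   - *If $b\gamma<0$, such an $\ell$ gives $\mathrm{CE}(\ell)=o(N^{-2/3})$ if and only if $\ell/\ell_{\mathrm{CE}}\to1$.*
2. ***Higher accuracy.*** *Let $\hat D=(4\hat D_\ell-\hat D_{2\ell})/3$, where $\hat D_\ell$ is the uniform-kernel estimator and $\ell\asymp N^{-1/5}$. Then $\mathrm{CE}(\ell)=O(R^{-3/2+\varepsilon})$.*

The bandwidth (3.2) involves unknown constants. The procedure in part 2 does not, since any fixed multiples of the stated bandwidth orders may be used. Its error is nearly $N^{-3/4}$, although the estimator itself converges only at rate $N^{-1/4}$.

Finally, the bandwidth term is not tied to strong clustering. The next result covers the opposite case, in which only the idiosyncratic component of the score is present. This case includes i.i.d. sampling with conditional heteroskedasticity.

**Proposition 3.1 (No clustering in the score).** *Let Assumptions 1 and 2 hold, and suppose that $E[\Psi\mid U,V]=0$. For any kernel and two bandwidths $\ell,\ell'$ satisfying Assumption 4, and any fixed real $z$,*
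$$
P(T_\ell\le z)-P(T_{\ell'}\le z)=\phi(z)\{q_\ell(z)-q_{\ell'}(z)\}+o\Big(\ell^2+\ell'^2+\frac1{N\ell}+\frac1{N\ell'}\Big).
$$
*The same holds if $\hat\Omega$ retains only the terms with $i=j$.*

## 4 Conclusion

We have expanded the distribution of the two-way cluster-robust QR statistic far enough to identify the effect of the bandwidth. With a fixed smooth law, comparable cluster counts and a Cramér condition, the mean-squared-error bandwidth is generically too large for inference. After a feasible correction for clustering, a Hall–Sheather-type rule based on the number of cells is optimal for the uniform kernel. A fourth-order kernel reduces the two-sided error to nearly $R^{-3/2}$.

The results do not cover laws that drift toward degeneracy, the non-Gaussian interaction regime, unbounded regressors or data-driven bandwidths. They are asymptotic, and we have not examined the corrected interval by simulation.

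## Appendix A. Proof of Theorem 2.1

**Conventions.** An event holds *with overwhelming probability* if its complement has probability $O(R^{-k})$ for every $k$. We write $Y\prec t$, or $Y=O_\prec(t)$, if $|Y|\le R^\varepsilon t$ with overwhelming probability for every $\varepsilon>0$. For polynomially bounded $Y$ and $1/t$, Markov's inequality shows that such bounds pass to conditional expectations.

All bounds are uniform in $|z|\le\log R$. Larger $|z|$ follow by monotonicity of the distribution function.

Let $\mathcal F$ be generated by the $U_g$ and $V_h$. Given $\mathcal F$, the cells are independent. Let $f_i$ and $F_i$ be the density and distribution function of $y_i$ given $(X_i,\mathcal F)$. Since $\sup|f_i^{(j)}|\le\int|f_i^{(j+1)}|$, each derivative of $f_i$ is uniformly bounded. Hence $F_i(X_i^\top\beta)$ is bounded away from $0$ and $1$ for $\beta$ near $\beta_0$.

Let $\mathcal G$ be generated by $\mathcal F$, the regressors, $\hat\beta$, and the residual signs in $\{-,0,+\}$. The design has full rank with overwhelming probability. Put $u=(N\ell)^{-1/2}$, so that $Ru^2\le R^{-\eta}$.

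**Regular variables.** A *bounded V-statistic* is an integral of a kernel against a fixed number of copies of the empirical measures $P_G$ of the $U_g$ and $Q_H$ of the $V_h$. The kernel may depend on $(G,H,\ell,z)$ but must be uniformly bounded. Such a statistic is within $O_\prec(R^{-1/2})$ of its mean, by the bounded-differences inequality. An $\mathcal F$-measurable variable is *regular* if it is a bounded V-statistic plus $O_\prec(R^{-2})$.

Sums and products of regular variables are regular. So are smooth functions of them, by third-order Taylor expansion about the mean. Averages over distinct indices are regular by inclusion–exclusion.

By the inverse function theorem, with overwhelming probability $\bar m$ has a root
$$
\beta^*=\beta_0+\delta_{\bar M}+O_\prec(R^{-2}),\qquad \beta^*-\beta_0\prec R^{-1/2}.
$$
Thus $\beta^*$ is regular. Another Taylor expansion shows that a bounded V-statistic whose kernel is smooth in $\beta$ is regular when evaluated at $\beta^*$. Put
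$$
\theta^*=c^\top\beta^*,\qquad D^*=-\nabla\bar m(\beta^*),\qquad s^{*2}=c^\top D^{*-1}\Omega^*(\beta^*)D^{*-1}c .
$$
Then
$$
T^*:=\frac{\theta^*-\theta_0}{s^*}=\sqrt R\,A(\bar M)+O_\prec(R^{-3/2}). \tag{A.1}
$$

**Inversion.** Let $\mathsf P$ be a probability law. Let $\mathsf Q$ be a signed measure of mass one with bounded density and bounded total variation. If each has variation at most $\delta$ outside $[-R,R]$, then
$$
\sup_x|(\mathsf P-\mathsf Q)(-\infty,x]|\le C\log R\,\Big\{\sup_{|\omega|\le R^2}|\hat{\mathsf P}(\omega)-\hat{\mathsf Q}(\omega)|+\delta\Big\}+CR^{-2}. \tag{A.2}
$$
To see this, spread the outside mass uniformly on $[0,1]$ and apply Esseen's smoothing inequality. For $|\omega|\le R^{-3}$, bound the difference of the transforms by $CR|\omega|$.

### Step 1. Expansion of the standard error

Call a variable *cell-linear* if, up to $O_\prec(R^{-3/2})$, it is a linear combination with regular coefficients of centered averages of the type in Lemma C.1, evaluated at $\beta^*$. That lemma shows that $\hat\beta-\beta^*$ is cell-linear.

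*The meat.* Write $\psi_i(\beta)=m_i(\beta)+\epsilon_i(\beta)$. The diagonal terms of $R\hat\Omega$ sum to $(R/N)E[\Psi\Psi^\top]+O_\prec(R^{-3/2})$. Together with the off-diagonal products $m_im_j^\top$, they give $R\Omega^*(\hat\beta)+O_\prec(R^{-3/2})$.

The mixed products sum to
$$
\frac1N\sum_i\epsilon_i(\hat\beta)\Big\{\frac RN\sum_{j\sim i,\,j\neq i}m_j(\hat\beta)\Big\}^\top
$$
plus its transpose. The factor in braces is bounded and smooth in its argument, so this term is cell-linear by Lemma C.1.

For the remaining products, consider $\sum_{h\ne h'}\epsilon_{gh}\epsilon_{gh'}^\top$. At $\beta^*$, these sums are conditionally independent over $g$, centered, and $O_\prec(R)$. Their total is therefore $O_\prec(R^{3/2})$. Moving to $\hat\beta$ changes each row sum of the $\epsilon_{gh}$ by $O_\prec(1)$, and so changes the total by $O_\prec(R^{3/2})$. The same holds for columns. After multiplication by $R/N^2$, these terms are $O_\prec(R^{-3/2})$.

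Expanding $\Omega^*(\hat\beta)$ about $\beta^*$, we conclude that $R\{\hat\Omega-\Omega^*(\beta^*)\}$ is cell-linear. It is also $\mathcal G$-measurable.

*The bread.* By Lemma C.2,
$$
\hat D=\bar D(\hat\beta)+\Upsilon+K(0)u^2\sum_{\hat e_i=0}X_iX_i^\top .
$$
Given $\mathcal G$, the matrix $\Upsilon$ is a sum of independent centered terms, each of size $O(u^2)$, with total variance $O(u^2)$. Hence $\Upsilon\prec u$. With $t_i=X_i^\top\beta$, the first term is
$$
\bar D(\beta)=\frac1N\sum_iX_iX_i^\top\left\{\frac{\mathbf 1\{y_i>t_i\}}{1-F_i(t_i)}\int_0^\infty K(x)f_i(t_i+\ell x)\,dx+\frac{\mathbf 1\{y_i<t_i\}}{F_i(t_i)}\int_{-\infty}^0K(x)f_i(t_i+\ell x)\,dx\right\}. \tag{A.3}
$$
The coefficients of the indicators are bounded and smooth in $\beta$, uniformly in $\ell$. So $\bar D(\hat\beta)-D^*_\ell$ is $\mathcal G$-measurable and cell-linear, where
$$
D_\ell^*:=E_{\mathcal F}\bar D(\beta^*)=D^*+\tfrac12\mu_2\ell^2E\big[f^{(2)}_{e|X}(0\mid X)XX^\top\big]+O_\prec\big(|\mu_2|\ell^2R^{-1/2}+\ell^4\big).
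$$

*The sandwich.* Let $S(D,\Omega)=(c^\top D^{-1}\Omega D^{-1}c)^{1/2}/s^*$. As a function of $(D,R\Omega)$, it has bounded derivatives near the population values. At those values, a symmetric perturbation $B$ of $D$ multiplies $S$ by
$$
1-w^\top Bv+w^\top BD^{-1}Bv+\frac{v^\top B\Sigma Bv}{2s^2}-\frac{(w^\top Bv)^2}2+O(\|B\|^3). \tag{A.4}
$$
Since $u^3+u/R=O(R^{-3/2})$, Taylor expansion gives
$$
\frac{\hat s}{s^*}=1+b^*+Y+Q_1+Q_2-K(0)u^2\Xi+O_\prec\big(R^{-3/2}+R^{-\eta}u^2\big). \tag{A.5}
$$
The terms are as follows.

- $b^*=S(D^*_\ell,\Omega^*(\beta^*))-1$ is regular and equals $-\mu_2b\ell^2/2+O_\prec(\rho)$.
- $Y=S(\bar D(\hat\beta),\hat\Omega)-S(D^*_\ell,\Omega^*(\beta^*))$ is $\mathcal G$-measurable and cell-linear.
- $Q_1=S_D[\Upsilon]$ and $Q_2=\frac12S_{DD}[\Upsilon,\Upsilon]$, with derivatives taken at $(D_\ell^*,\Omega^*(\beta^*))$.
- $\Xi=\sum_{\hat e_i=0}(w^\top X_i)(v^\top X_i)$ is bounded.

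The conditional covariance of $\Upsilon/u$ given $\mathcal G$ is an average of the same form as (A.3). By Lemma C.1, it is a regular tensor plus $O_\prec(R^{-1})$. It also equals $\nu E[f_0\,XX^\top\otimes XX^\top]+O_\prec(R^{-1/2}+\ell)$. By (A.4), therefore,
$$
\begin{aligned}
E_{\mathcal G}Q_1^2&=u^2\{\gamma^*+O_\prec(R^{-1})\},\\
E_{\mathcal G}Q_2&=u^2\big\{\nu\gamma_1+\nu(\gamma_2-\gamma_3)/2+O_\prec(R^{-\eta})\big\},
\end{aligned} \tag{A.6}
$$
where $\gamma^*$ is regular and $\gamma^*=\nu\gamma_3+O_\prec(R^{-\eta})$.

### Step 2. The conditional characteristic function

Define
$$
\mathcal W=\frac{\sqrt R}{s^*}\{\hat\theta-\theta^*-z(\hat s-s^*)\},\qquad
\mathcal W_1=\sqrt R\Big\{\frac{\hat\theta-\theta^*}{s^*}-zY\Big\}.
$$
When $\hat s>0$, the event $T_\ell\le z$ is the event $\mathcal W\le\sqrt R(z-T^*)$.

Put $r=R^{-1}+R^{(1-\eta)/2}u^2$. In this step, $\approx$ denotes an error of at most $(1+|\omega|)^C$ times an $O_\prec(r)$ variable that does not depend on $\omega$.

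First condition on $\mathcal G$. The variable $\sqrt RQ_1$ is a sum of independent centered terms whose third absolute moments total $O(R^{3/2}u^4)$. We also have $(\sqrt RQ_2)^2\prec Ru^4$ and $RQ_1Q_2\prec Ru^3$. All three bounds are $O(r)$. Expanding the exponential to first order in $Q_2$ and using (A.6) yields
$$
E_{\mathcal G}e^{-\mathrm i\omega z\sqrt R(Q_1+Q_2)}\approx\exp\Big[-\mathrm i\omega z\sqrt Ru^2\nu\Big\{\gamma_1+\frac{\gamma_2-\gamma_3}2\Big\}-\frac{\omega^2z^2Ru^2\gamma^*}2\Big].
$$
The right side is $\mathcal F$-measurable.

Next expand the factor containing $\Xi$ to first order. We have $\sqrt RY\prec R^{-1/2}$ and $\sqrt R/s^*\asymp\sqrt N$. Lemma C.5 therefore allows us to replace $\Xi$ by $\gamma_1$ inside $E_{\mathcal F}$. The cost is of order $\sqrt Ru^2R^{-1/8}\le r$.

It remains to evaluate $E_{\mathcal F}e^{\mathrm i\omega\mathcal W_1}$. Let
$$
\mathcal W_2=\sqrt R\Big\{\frac{c^\top D^{*-1}N^{-1}\sum_i\psi_i(\beta^*)}{s^*}-zY\Big\}.
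$$
By Lemma C.3, both $E_{\mathcal G}(\mathcal W_2-\mathcal W_1)$ and $E_{\mathcal G}(\mathcal W_2-\mathcal W_1)^2$ are $O_\prec(R^{-1})$. Since $\mathcal W_1$ is $\mathcal G$-measurable,
$$
E_{\mathcal G}e^{\mathrm i\omega\mathcal W_2}\approx e^{\mathrm i\omega\mathcal W_1}.
$$

Now replace $Y$ in $\mathcal W_2$ by its linear part, at a cost of $O_\prec(R^{-1})$. Given $\mathcal F$, the result is a sum of $N$ independent centered terms of size $O(R^{-1})$. Denote its conditional variance by $R\varsigma_0^2$. The third absolute moments total $O(R^{-1})$, so
$$
E_{\mathcal F}e^{\mathrm i\omega\mathcal W_1}\approx e^{-\omega^2R\varsigma_0^2/2}.
$$

The summands found in Step 1 are built from single-cell functions, row and column averages of the $m_j$, and regular coefficients. Their conditional second moments are smooth in $\beta$. Hence $R\varsigma_0^2$ is regular. Moreover,
$$
\varsigma_0^2=\bar\varsigma^2+O_\prec(R^{-3/2}),\qquad
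\bar\varsigma^2:=\frac{E\operatorname{Var}(v^\top\Psi\mid U,V)}{Ns^2}\asymp R^{-1}.
$$
The lower bound holds because $F_i(X_i^\top\beta_0)$ is bounded away from $0$ and $1$.

Collecting these results gives
$$
E_{\mathcal F}e^{\mathrm i\omega\mathcal W}\approx\exp\big(-\mathrm i\omega z\sqrt R\,\Delta^*-\omega^2R\varsigma^2/2\big), \tag{A.7}
$$
where
$$
\Delta^*=b^*+u^2\big[\{\nu-K(0)\}\gamma_1+\nu(\gamma_2-\gamma_3)/2\big],\qquad
\varsigma^2=\varsigma_0^2+z^2u^2\gamma^* .
$$
Both $\Delta^*$ and $R\varsigma^2$ are regular, and
$$
\Delta^*=\Delta+O_\prec(\rho),\qquad \varsigma^2=\bar\varsigma^2+z^2\nu\gamma_3u^2+O_\prec(\rho). \tag{A.8}
$$

### Step 3. The conditional distribution function

Use (A.7) for $|\omega|\le R^\varepsilon$ and Lemma C.4 for larger $|\omega|$. Since $\varepsilon$ is arbitrary, (A.2) gives
$$
P_{\mathcal F}(T_\ell\le z)-\Phi\Big(\frac{z+z\Delta^*-T^*}{\varsigma}\Big)\prec r .
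$$

We also have $\mathcal W+z\sqrt R\Delta^*\prec1$. The difference above is therefore $O_\prec(R^{-k})$ for every $k$, unless
$$
|z+z\Delta^*-T^*|\le R^{-1/2+\varepsilon}.
$$
Up to $O_\prec(R^{-1/2})$, the variable $T^*-z\Delta^*$ is $(Gs)^{-1}\sum_ga(U_g)$ plus a function of the $V_h$. By the Berry–Esseen theorem, the displayed event has probability $O(R^{-1/2+2\varepsilon})$. Note that $R^{-1/2}r\le\rho$.

Choose bounded V-statistics $\mathsf Y$ and $\mathsf V$ that equal $(T^*-z\Delta^*)/\sqrt R$ and $R\varsigma^2$ up to $O_\prec(R^{-2})$. On the displayed event, this substitution changes the argument of $\Phi$ by $O_\prec(R^{-1})$. Let $\mathsf V^+=\max\{\mathsf V,c_0\}$, with $c_0>0$ so small that $\mathsf V^+=\mathsf V$ with overwhelming probability. For an independent standard normal $\xi$ and every $\varepsilon>0$, we obtain
$$
P(T_\ell\le z)=P\big(\sqrt R\,\mathsf Y+(\mathsf V^+/R)^{1/2}\xi\le z\big)+O(R^\varepsilon\rho). \tag{A.9}
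$$
The variable on the right has characteristic function
$$
\chi(\omega)=E\exp\{\mathrm i\omega\sqrt R\,\mathsf Y-\omega^2\mathsf V^+/(2R)\}.
$$

### Step 4. High frequencies

Fix $\varepsilon\le1/10$. We show that $\chi(\omega)=O(R^{-k})$ for every $k$, uniformly in $|\omega|\ge R^\varepsilon$. For $|\omega|\ge R^{1/2+\varepsilon}$, this follows from $\mathsf V^+\ge c_0$.

For the other frequencies, let $L=\lceil R^\varepsilon\max\{R/\omega^2,1\}\rceil$, and condition on all cluster effects except $U_1,\dots,U_L$. Write
$$
P_G=P'+\mathbb B,\qquad \mathbb B=G^{-1}\sum_{g\le L}(\delta_{U_g}-P_U),
$$
where $P_U$ is the uniform law. The integral of a bounded kernel against $\mathbb B^{\otimes j}$ is $O_\prec((\sqrt L/R)^j)$. Indeed, in an even moment, every term in which some row index appears only once has expectation zero.

Expanding the V-statistics in $\mathbb B$ gives
$$
\mathsf Y=\mathsf Y_0+\int a'\,d\mathbb B+\mathsf Y_2,\qquad \mathsf V=\mathsf V_0+\mathsf V_1,
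$$
with $\mathsf Y_2\prec L/R^2$ and $\mathsf V_1\prec\sqrt L/R$. Here $\mathsf Y_0$, $\mathsf V_0$ and the bounded function $a'$ are fixed by the conditioning.

We have $\mathsf Y-E\mathsf Y=v^\top\bar m(\beta_0)/(\sqrt Rs)+O_\prec(R^{-1})$. Comparing row projections shows that, after centering, $a'$ differs from $a/(\sqrt Rs)$ by $O_\prec(R^{-1/2})$ in $L^2(P_U)$. Put $t=\omega\sqrt R/G$, so that $|t|\le R^\varepsilon$. For some $c_1>0$, with overwhelming probability,
$$
\Big|\int e^{\mathrm ita'}dP_U\Big|\le1-c_1\min\{t^2,1\}.
$$
For small $t$ this follows from the positive variance of $a$. For other $t$ it follows from Assumption 3, since $|t|R^{-1/2}\le R^{-2/5}$.

The remaining part of the exponent is
$$
\mathsf R=\mathrm i\omega\sqrt R\,\mathsf Y_2-\omega^2\mathsf V_1/(2R)\prec R^{-1/2}.
$$
Restrict to $\mathsf V_0\ge0$, which holds with overwhelming probability. Replace $e^{\mathsf R}$ by a Taylor polynomial of fixed degree, high enough to make the error $O(R^{-k})$.

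That polynomial is a sum of polynomially many terms of polynomial size. Each depends on at most $C_k$ of $U_1,\dots,U_L$. Integrating out the other variables bounds the sum by
$$
R^{C_k}\big(1-c_1\min\{t^2,1\}\big)^{L-C_k}\le R^{C_k}e^{-c_2R^\varepsilon}
$$
for some $c_2>0$. This proves the claim.

### Step 5. Low frequencies

Let $|\omega|\le R^\varepsilon$. By (A.8),
$$
\chi(\omega)=\exp\Big\{-\mathrm i\omega z\Delta-\frac{\omega^2}2\big(\bar\varsigma^2+z^2\nu\gamma_3u^2\big)\Big\}Ee^{\mathrm i\omega T^*}+O(R^{C\varepsilon}\rho). \tag{A.10}
$$
Put $Z=\sqrt R(\bar M-E\bar M)$. By (A.1),
$$
Ee^{\mathrm i\omega T^*}=Ee^{\mathrm i\omega A_1^\top Z}\Big\{1+\frac{\mathrm i\omega A_2[Z^2]}{2\sqrt R}+\frac{\mathrm i\omega A_3[Z^3]}{6R}-\frac{\omega^2A_2[Z^2]^2}{8R}\Big\}+O(R^{-3/2+C\varepsilon}). \tag{A.11}
$$

We use the following bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). Suppose that $n$ variables are bounded by $B$ and have a dependency graph of maximal degree $\mathsf d$. Then the $j$th cumulant of their sum is at most $2^{j-1}j^{j-2}n(\mathsf d+1)^{j-1}B^j$ in absolute value.

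A linear functional of $Z$ of unit norm is such a sum over the pairs $i\sim i'$, with $n=O(R^3)$, $\mathsf d=O(R^2)$ and $B=O(R^{-5/2})$. By polarization, the $j$th cumulant tensor of $Z$ has norm at most $(Cj)^jR^{1-j/2}$. The cumulant series of $Z$ thus converges on a complex ball of radius $\sqrt R/C$. On the unit polydisc centered at $\mathrm i\omega A_1$, it gives
$$
Ee^{\zeta^\top Z}=e^{\kappa_2[\zeta^2]/2}\Big\{1+\frac{\kappa_3[\zeta^3]}{6\sqrt R}+\frac{\kappa_4[\zeta^4]}{24R}+\frac{\kappa_3[\zeta^3]^2}{72R}\Big\}+O(R^{-3/2+C\varepsilon}).
$$

By Cauchy's estimates, we may differentiate this expansion to evaluate (A.11). The calculation involves only $A_1,A_2,A_3$ and $\kappa_2,\kappa_3,\kappa_4$. It is the same polynomial identity as for a smooth function of an i.i.d. mean (Bhattacharya and Ghosh, 1978; Hall, 1992, Chapter 2). With $\Pi=k_1\mathrm i\omega+k_3(\mathrm i\omega)^3/6$, the result is
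$$
Ee^{\mathrm i\omega T^*}=e^{-\omega^2A_1^\top\kappa_2A_1/2}\Big\{1+\frac{\Pi}{\sqrt R}+\frac1R\Big(\frac{k_2(\mathrm i\omega)^2}2+\frac{k_4(\mathrm i\omega)^4}{24}+\frac{\Pi^2}2\Big)\Big\}+O(R^{-3/2+C\varepsilon}).
$$

Since $A_1^\top Z=v^\top\bar m(\beta_0)/s$, the law of total variance gives $A_1^\top\kappa_2A_1+\bar\varsigma^2=1$ exactly. Substitute into (A.10), expand in $\Delta$ and $u^2$, and apply (A.2) together with Step 4. The variable in (A.9) then has distribution function
$$
\Phi(x)+\phi(x)\Big\{\frac{p_1(x)}{\sqrt R}+\frac{p_2(x)}R+z\Delta-\frac{z^2\nu\gamma_3u^2x}{2}\Big\}+O(R^{C\varepsilon}\rho).
$$
Set $x=z$. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

## Appendix B. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** The polynomial $p_1$ is even, while $p_2$ and $q_\ell$ are odd. For the uniform kernel, $\mu_2=1/3$ and $\nu=K(0)=1/2$. Since $\ell^2+(N\ell)^{-1}\ge N^{-2/3}$, we have $R^\varepsilon\rho=o\{\ell^2+(N\ell)^{-1}\}$ for small $\varepsilon$. Theorem 2.1 at $\pm z$ gives (3.1). The two consequences follow because $(N\ell)^{-1}=o(R^{-1})$. $\square$

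**Proof of Theorem 3.2.**

*Step 1. Reduction to tree moments.* Apart from a constant, each coordinate of $\bar M$ is a sum over single cells or over pairs of distinct cells sharing a vertex. A summand with $n$ vertices has weight $O(R^{-n})$.

The joint cumulant of $j$ summands with $n_1,\dots,n_j$ vertices vanishes unless their union is connected. A connected union has at most $\sum_kn_k-(j-1)$ vertices. Equality holds exactly when it is a tree with no repeated cell. All other configurations together contribute $O(R^{-1})$ to $\kappa_j$.

For a tree configuration, the joint cumulant is a polynomial in moments of subforests, and these factor into tree moments. For $j\le4$ there are at most eight edges. The vector $E\bar M$ is also linear in tree moments, up to $O(R^{-1})$. Thus, up to $O(R^{-1})$, $p_2(z)$ is a known function of finitely many tree moments, with bounded derivatives near their true values.

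*Step 2. Estimation of tree moments.* Let $\hat t(\beta)$ be the estimator of one tree moment $t$, with $\beta$ in place of $\hat\beta$. Each derivative of $E_{\mathcal F}\hat m_i$ is bounded and is within $O(\ell_0^4)$ of the corresponding derivative of $m_i$. The cells of a tree are conditionally independent. Hence
$$
E_{\mathcal F}\hat t(\beta_0)=t+O_\prec(R^{-1/2}),\qquad E_{\mathcal F}\nabla^j\hat t(\beta_0)=O(1).
$$

Expand $\nabla^j\hat t(\beta_0)$ about its conditional mean. A term with $k\ge1$ centered edge factors is a multilinear form in independent centered variables. Its $k$ edges cover $n\ge k+1$ vertices, so it has $O(R^n)$ coefficients of size $O(R^{-n})$. The product of the bounds on its factors is $O(\ell_0^{-3k-j})$.

By symmetrization and Khintchine's inequality for multilinear forms, this term is
$$
O_\prec\big(\ell_0^{-3k-j}R^{-(k+1)/2}\big)=O_\prec\big(\ell_0^{-j}R^{-1/2}\big).
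$$
In addition, $\nabla^j\hat t$ is bounded everywhere by $C\ell_0^{-24-j}$. Since $\hat\beta-\beta_0\prec R^{-1/2}$, a Taylor expansion with remainder of order eleven gives $\hat t(\hat\beta)-t\prec R^{-1/2}$.

*Step 3. Coverage.* Steps 1 and 2 give $\hat z=z-p_2(z)/R+O_\prec(R^{-3/2})$. With overwhelming probability, $\hat z$ lies between the nonrandom values $z-p_2(z)/R\pm R^{-3/2+\varepsilon}$. Applying Theorem 2.1 at these values proves (3.3).

For the uniform kernel,
$$
\mathrm{CE}(\ell)=-2z\phi(z)\Big\{\frac{b\ell^2}6+\frac{\gamma}{4N\ell}\Big\}+o\Big(\ell^2+\frac1{N\ell}\Big).
$$
If $b\gamma>0$, the remainder is negligible relative to the leading term, whose modulus is minimized at (3.2). If $b\gamma<0$, the leading term vanishes at (3.2). It has exact order $\ell^2+(N\ell)^{-1}$ along any subsequence on which $\ell/\ell_{\mathrm{CE}}$ stays away from one. This proves part 1.

The estimator in part 2 uses the kernel $\frac23\mathbf 1_{[-1,1]}-\frac1{12}\mathbf 1_{[-2,2]}$, for which $\mu_2=0$. With $\ell\asymp N^{-1/5}$, both $\ell^4$ and $(N\ell)^{-1}$ are $O(R^{-8/5})$. Part 2 now follows from (3.3). $\square$

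## Appendix C. Technical Lemmas

The lemmas in this appendix use only Assumptions 1 and 2.

**Lemma C.1 (Conditional concentration).** *Let $\zeta_i(\beta)=\pi_i(X_i,\beta)I_i(\beta)$, where $I_i(\beta)$ is $1$ or the indicator of an inequality between $y_i$ and $X_i^\top\beta$. Suppose that the functions $\pi_i$ are $\mathcal F$-measurable. On a bounded ball about $\beta^*$, suppose that they are uniformly Lipschitz in $\beta$ and bounded by a number $B\in[R^{-1},C]$. Put $\mathbb Z(\beta)=N^{-1}\sum_i\{\zeta_i(\beta)-E_{\mathcal F}\zeta_i(\beta)\}$.*

1. *On that ball, $\sup_\beta|\mathbb Z(\beta)|\prec B/R$.*
2. *If a random $\beta$ in the ball satisfies $\beta-\beta^*\prec R^{-1}$, then $\mathbb Z(\beta)-\mathbb Z(\beta^*)\prec R^{-3/2}$. Moreover, only $O_\prec(1)$ cells in each row and column have $I_i(\beta)\neq I_i(\beta^*)$.*
3. *The estimator satisfies $\hat\beta-\beta^*\prec R^{-1}$ and*
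$$
\hat\beta-\beta^*=D^{*-1}N^{-1}\sum_i\psi_i(\beta^*)+O_\prec(R^{-3/2}).
$$

*Proof.* Condition on $\mathcal F$ and take a grid of mesh $R^{-4}$. Within the cube around a grid point $\beta$, the function $\zeta_i$ varies by at most
$$
CR^{-4}+CB\,\mathbf 1\{|y_i-X_i^\top\beta|\le CR^{-4}\}.
$$
The densities are bounded, so only $O_\prec(1)$ of these indicators are nonzero. Bernstein's inequality and a union bound over the grid give part 1.

The same argument gives the first claim of part 2, because $\zeta_i(\beta)-\zeta_i(\beta^*)$ has variance at most $C\|\beta-\beta^*\|$. For the second claim, count the cells with $|y_i-X_i^\top\beta^*|\le R^{-1+\varepsilon}$.

For part 3, part 1 shows that with overwhelming probability the objective increases in the outward direction everywhere on the sphere $\|\beta-\beta^*\|=R^{-1+\varepsilon}$. By convexity, all minimizers lie inside. Almost surely no hyperplane fits more than $d$ observations, so the subgradient condition gives $\sum_i\psi_i(\hat\beta)=O(1)$. Now apply part 2 together with $\bar m(\hat\beta)=-D^*(\hat\beta-\beta^*)+O_\prec(R^{-2})$. $\square$

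**Lemma C.2 (Conditioning on the fit and the signs).** *If the design has full rank, exactly $d$ residuals are zero almost surely. Given $\mathcal G$, the other outcomes are independent. Each has density $f_i$ truncated to its observed side of $X_i^\top\hat\beta$.*

*Proof.* Suppose that the regressors with zero residual did not span $\mathbb R^d$. The objective would then be linear, and hence constant, on a segment with $\hat\beta$ in its interior. This contradicts lexicographic minimality. So $\hat\beta=X_J^{-1}y_J$ for a set $J$ of $d$ cells, and almost surely no other residual is zero.

Fix $J$ and a vector $\sigma$ of nonzero signs for the other cells. If the residuals at $X_J^{-1}y_J$ have signs $\sigma$, the directional derivatives of the objective there depend only on the regressors, $J$ and $\sigma$. The objective is convex and piecewise linear, so these derivatives decide whether the point is the lexicographic minimizer.

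The event that the fit has pattern $(J,\sigma)$ is therefore either empty or equal to
$$
\bigcap_{i\notin J}\big\{\operatorname{sign}(y_i-X_i^\top X_J^{-1}y_J)=\sigma_i\big\}.
$$
Given $\mathcal F$, the regressors and $y_J$, this is a product event for independent variables. $\square$

**Lemma C.3 (Reverse Bahadur representation).** *Let $\mathbb S=N^{-1}\sum_i\psi_i(\beta^*)$. Then*
$$
E_{\mathcal G}\mathbb S=D^*(\hat\beta-\beta^*)+O_\prec(R^{-2}),\qquad \operatorname{Var}_{\mathcal G}\mathbb S\prec R^{-3}.
$$

*Proof.* By the subgradient condition,
$$
\mathbb S=\frac1N\sum_{\hat e_i\neq0}\{\psi_i(\beta^*)-\psi_i(\hat\beta)\}+O(N^{-1}).
$$
By Lemma C.2, the summands are independent given $\mathcal G$. Each is nonzero with probability at most $C\|\hat\beta-\beta^*\|$. This gives the variance bound.

Put $d_i(\beta)=F_i(X_i^\top\beta)-F_i(X_i^\top\beta^*)$. The conditional mean of the $i$th summand is $\zeta_i(\hat\beta)$, where
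$$
\zeta_i(\beta)=X_i\left\{\frac{\mathbf 1\{y_i<X_i^\top\beta\}\,d_i(\beta)_+}{F_i(X_i^\top\beta)}-\frac{\mathbf 1\{y_i>X_i^\top\beta\}\,d_i(\beta)_-}{1-F_i(X_i^\top\beta)}\right\}.
$$
For fixed $\beta$, we have $E_{\mathcal F}\zeta_i(\beta)=m_i(\beta^*)-m_i(\beta)$. On the ball of radius $R^{-1+\varepsilon}$ about $\beta^*$, Lemma C.1 applies with $B=CR^{-1+\varepsilon}$. Hence $E_{\mathcal G}\mathbb S=-\bar m(\hat\beta)+O_\prec(R^{-2})$. Expanding $\bar m$ about $\beta^*$ completes the proof. $\square$

**Lemma C.4 (Smoothing by equivariance).** *Let $\mathsf S$ be any real function of the cluster effects, the regressors and the residuals. Conditionally on $\mathcal F$ and on a design of full rank, for every $k$,*
$$
\big|E\exp\{\mathrm i\omega(\sqrt N\hat\theta+\mathsf S)\}\big|\le C_k|\omega|^{-k}.
$$

*Proof.* Let $x_i=X_i^\top c/\|c\|^2$. Adding $tx_i/\sqrt N$ to each $y_i$ leaves the residuals unchanged and adds $t$ to $\sqrt N\hat\theta$. Writing $\varphi(\omega)$ for the expectation in the lemma, we get
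$$
e^{\mathrm i\omega t}\varphi(\omega)=\int e^{\mathrm i\omega(\sqrt N\hat\theta+\mathsf S)}p_t(y)\,dy,\qquad
p_t(y)=\prod_if_i\big(y_i-tx_i/\sqrt N\big).
$$
Differentiating $k$ times at $t=0$ gives $|\omega|^k|\varphi(\omega)|\le E|\partial_t^kp_0/p_0|$.

The ratio on the right is a fixed polynomial in the sums $N^{-j/2}\sum_ix_i^j(\log f_i)^{(j)}(y_i)$ for $j\le k$. Each sum has bounded moments of every order by Assumption 2. For $j=1$ this follows from Rosenthal's inequality, because the summands are centered. For $j\ge2$ it follows from Minkowski's inequality. $\square$

**Lemma C.5 (The interpolated observations).** *For a nonrandom, uniformly bounded function $\pi$,*
$$
E_{\mathcal F}\Big[e^{\mathrm i\omega\sqrt N(\hat\theta-\theta^*)}\Big\{\sum_{\hat e_i=0}\pi(X_i)-E\big[f_0\,\pi(X)\,X^\top D^{-1}X\big]\Big\}\Big]\prec(1+|\omega|)R^{-1/8},
$$
*uniformly in $\omega$.*

*Proof.* We may compute $\hat\beta$ over a fixed cube centered at $\beta_0$, since with overwhelming probability this changes nothing.

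For fixed regressors, $\hat\beta$ is Lipschitz in $y$. Indeed, the value of a linear program is Lipschitz in its right-hand side on the set where the program is feasible. Apply this first to the minimal loss and then to each coordinate of the lexicographic minimizer in turn.

Where $\hat e_i\ne0$, the fit is locally constant in $y_i$. On the set $\{\hat e_i=0\}$, the gradient of the Lipschitz function $\hat e_i$ vanishes almost everywhere. So $X_i^\top\partial\hat\beta/\partial y_i=\mathbf 1\{\hat e_i=0\}$ almost everywhere. With $\partial_k=\sum_i\pi(X_i)X_{ik}\,\partial/\partial y_i$, this gives
$$
\sum_{\hat e_i=0}\pi(X_i)=\sum_{k=1}^d\partial_k\hat\beta_k .
$$

Let $\Lambda$ be a smooth distribution function whose density has compact support, and let $\lambda=R^{-1/4}$. Define
$$
\tilde\psi_i=X_i\Big\{\tau-\Lambda\Big(\frac{X_i^\top\beta^*-y_i}\lambda\Big)\Big\},\qquad
\tilde\beta=\beta^*+D^{*-1}N^{-1}\sum_i(\tilde\psi_i-E_{\mathcal F}\tilde\psi_i).
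$$
The difference $\tilde\psi_i-\psi_i(\beta^*)$ has variance $O(\lambda)$. Lemma C.1 and Bernstein's inequality then give $\hat\beta-\tilde\beta\prec R^{-9/8}$. Direct differentiation gives
$$
\sum_k\partial_k\tilde\beta_k=\frac1{N\lambda}\sum_i\pi(X_i)X_i^\top D^{*-1}X_i\,\Lambda'\Big(\frac{X_i^\top\beta^*-y_i}\lambda\Big)
=E\big[f_0\,\pi(X)X^\top D^{-1}X\big]+O_\prec(R^{-1/4}).
$$

Put $\tilde{\mathcal W}=\sqrt Nc^\top(\tilde\beta-\beta^*)$. It is within $O_\prec(R^{-1/8})$ of $\sqrt N(\hat\theta-\theta^*)$, and $\partial_k\tilde{\mathcal W}\prec R$. Integrating by parts in $y$, given the regressors, yields
$$
E_{\mathcal F}\Big[e^{\mathrm i\omega\tilde{\mathcal W}}\sum_k\partial_k(\hat\beta-\tilde\beta)_k\Big]
=-\sum_kE_{\mathcal F}\Big[(\hat\beta-\tilde\beta)_k\,e^{\mathrm i\omega\tilde{\mathcal W}}\Big\{\mathrm i\omega\,\partial_k\tilde{\mathcal W}+\sum_i\pi(X_i)X_{ik}\frac{f_i'(y_i)}{f_i(y_i)}\Big\}\Big].
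$$
The last sum has independent centered terms, so its $L^2$ norm is $O(R)$. By the Cauchy–Schwarz inequality, the right side is $O_\prec((1+|\omega|)R^{-1/8})$. Combining the three identities proves the lemma. $\square$

## Appendix D. Proof of Proposition 3.1

Here $m_i(\beta_0)=0$, so $\beta^*=\beta_0$ and $N\Omega=E[\Psi\Psi^\top]$.

**Step 1. The standard error.** At $\beta_0$, the off-diagonal within-row products of the scores total $O_\prec(R^{3/2})$, as in Step 1 of Appendix A. Moving to $\hat\beta$ changes each row sum by $O_\prec(1)$, so the same bound holds there. Columns are treated alike. For either version of the meat,
$$
N\hat\Omega=N\Omega+O_\prec(R^{-1/2}).
$$
Normalize $S$ by $s$ instead of $s^*$, and regard it as a smooth function of $(D,N\Omega)$.

Let $\bar D_0$ be (A.3) with $\ell=0$. The coefficients in $\bar D-\bar D_0$ are $O(\ell)$, and $\ell/R\le R^{-\eta}\ell^2$. By Lemma C.1,
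$$
\bar D(\hat\beta)-\bar D_0(\hat\beta)=\tfrac12\mu_2\ell^2E\big[f^{(2)}_{e|X}(0\mid X)XX^\top\big]+O_\prec(R^{-\eta}\ell^2).
$$
Consequently,
$$
\frac{\hat s}s=S(\bar D_0(\hat\beta),\hat\Omega)-\frac{\mu_2b\ell^2}2+Q_1+Q_2-K(0)u^2\Xi+O_\prec\big(R^{-\eta}(\ell^2+u^2)\big).
$$
The derivatives in $Q_1$ and $Q_2$ are now taken at the $\mathcal G$-measurable point $(\bar D(\hat\beta),\hat\Omega)$. Then $E_{\mathcal G}Q_1=0$, $E_{\mathcal G}Q_1^2=u^2\{\nu\gamma_3+O_\prec(R^{-\eta})\}$, and $E_{\mathcal G}Q_2$ is as in (A.6).

**Step 2. Comparison of two bandwidths.** Put
$$
\mathcal W_\ell=\frac{\hat\theta-\theta_0-z\hat s}s,\qquad
\mathcal W^\circ=\frac{\hat\theta-\theta_0}s-zS(\bar D_0(\hat\beta),\hat\Omega).
$$
The variable $\mathcal W^\circ$ is $\mathcal G$-measurable and does not involve $\ell$. It equals $(Ns)^{-1}\sum_iv^\top\Psi_i-z+O_\prec(R^{-1/2})$. Given $\mathcal F$, the leading sum has independent centered terms and variance $1+O_\prec(R^{-1/2})$.

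Expand the exponential to second order in $Q_1$, condition on $\mathcal G$, and apply Lemma C.5. For $|\omega|\le R^\varepsilon$, this gives
$$
Ee^{\mathrm i\omega\mathcal W_\ell}=Ee^{\mathrm i\omega\mathcal W^\circ}-e^{-\mathrm i\omega z-\omega^2/2}\Big(\mathrm i\omega z\Delta+\frac{\omega^2z^2\nu\gamma_3u^2}2\Big)+O\big(R^{C\varepsilon-\eta/2}(\ell^2+u^2)\big).
$$
Subtracting the same identity for $\ell'$ removes $Ee^{\mathrm i\omega\mathcal W^\circ}$.

Since $s\asymp N^{-1/2}$, Lemma C.4 controls all frequencies $|\omega|>R^\varepsilon$. It also shows that $\mathcal W_{\ell'}$ has a bounded density on the event that the design has full rank. Apply (A.2) at $x=0$ and take $\varepsilon$ small. The correction term inverts to $\phi(z)\{q_\ell(z)-q_{\ell'}(z)\}$, which proves the proposition. $\square$
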